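# ONE TELESCOPING SUM: A SHORT PROOF OF FDR CONTROL FOR ADAPTIVELY REGISTERED CANDIDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GraphBet (Anonymous, 2026) tests hypotheses that are chosen from an evolving graph, so both their birth times and their null labels are random. Its main result is that null-weighted wealth is a supermartingale, and that e-value Benjamini–Hochberg (e-BH) controls the false discovery rate (FDR) for a stopped report and for the union of reports. This note proves the full result from one telescoping sum. The idea is to follow each slot from time zero until it is reported or its null inequality is about to fail. The FDR argument then needs no random starting times, no measurability of labels, and no separate analysis of padded slots. It also bounds the expected supremum over time of the retained list's false discovery proportion, under a broader definition of a false discovery.

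## 1 INTRODUCTION

Sequential multiple testing usually begins with a fixed set of true nulls. GraphBet (Anonymous, 2026) has no such set: a model fills each of $K$ slots with a candidate at a data-dependent time, and a slot's null status is determined only then. The original proof follows this chronology. It starts a supermartingale at each birth, builds a second one when registration closes, and samples these at reporting and first-selection times.

Picture instead a bookkeeper who knows the true law and opens an account worth one for every slot at time zero. She closes the account as soon as the slot is reported or its null inequality fails for the coming event. Both conditions can be checked before the next outcome. She never holds a favorable bet, so her expected total payout is at most $K$. Yet each false discovery on a list of size $r$ has paid her at least $K/(\alpha r)$. Hence the FDR is at most $\alpha$.

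This note makes that argument precise.

- One lemma, proved from the tower property and monotone convergence, yields GraphBet's Theorem 2, Corollary 4, and Theorem 5 with no added assumptions.
- The two FDR guarantees become cases of one stronger statement, which mentions no births, labels, registration deadline, or stopping times.

## 2 RELATED WORK

**Self-consistent rejection sets.** Bounding a discovery's share of the error by its e-value is the argument of Wang & Ramdas (2022), which builds on the self-consistency condition of Blanchard & Roquain (2008). Fischer et al. (2024, Proposition 2.1) take a supremum over self-consistent sets inside the expectation. Anonymous (2026, equation (C.2)) applies the bound when a slot is first selected. That step is reused here.

**Stopped and retained discoveries.** Xu et al. (2021) and Wang et al. (2025) analyze e-BH at stopping times of a common filtration. Lin et al. (2026) obtain nested reports by no longer sampling rejected hypotheses, and Tavyrikov et al. (2026) use adjusted running maxima. De Heide (2026) allows deterministic arrivals of hypotheses. These works fix the set of true nulls. Madras et al. (2026) treat adaptively generated hypotheses about a fixed target model.

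**Localization.** The telescoping sum below is the classical proof of optional stopping, and stopping a process before an assumption fails is a standard martingale device (see Williams, 1991). Counting an alarm as false when it precedes any departure from the null is customary in change detection (Dandapanthula & Ramdas, 2025). The contribution here is the observation that this localization replaces the random-label analysis in the FDR proof.

## 3 PROBLEM SETUP

**Information and wealth.** Fix a probability law and fields $\mathcal F_{t-1}\subseteq\mathcal H_t\subseteq\mathcal F_t$, where $\mathcal H_t$ is the information available just before outcome $t$. Stopping times refer to $(\mathcal F_t)_{t\ge0}$.

Slot $j\in\{1,\dots,K\}$ has an activity indicator $I_{j,t}$, a stake $\eta_{j,t}\in[0,1]$, and a reference probability $p_{0,j,t}$, all $\mathcal H_t$-measurable. For a fixed $\varepsilon>0$, we have $p_{0,j,t}\in[\varepsilon,1-\varepsilon]$ whenever $I_{j,t}=1$. The hit indicator $Y_{j,t}\in\{0,1\}$ is $\mathcal F_t$-measurable. Wealth starts at $E_j(0)=1$ and evolves by

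$$
E_j(t)=E_j(t-1)L_{j,t},\qquad
L_{j,t}=\begin{cases}1+\eta_{j,t}\,(Y_{j,t}/p_{0,j,t}-1),&I_{j,t}=1,\\ 1,&I_{j,t}=0.\end{cases}\tag{1}
$$

These are GraphBet's equations (7) and (8). Since $0\le E_j(t)\le\varepsilon^{-t}$, wealth is integrable. Dependence across slots is unrestricted.

**Births and labels.** Put $p_{j,t}=\mathbb P(Y_{j,t}=1\mid\mathcal H_t)$. The event that the null inequality is not violated at step $t$ is

$$
G_{j,t}=\{I_{j,t}=0\}\cup\{p_{j,t}\le p_{0,j,t}\}\in\mathcal H_t .
$$

Slot $j$ is born at a possibly infinite stopping time $B_j$, and $I_{j,t}=0$ for $t\le B_j$. Its label $N_j\in\{0,1\}$ is $\mathcal F_{B_j}$-measurable and equals one if no reachable continuation of the birth history violates the null. A slot that is never born is never active and has $N_j=1$, which is GraphBet's padding convention. In either case, almost surely,

$$
N_j=1\quad\Longrightarrow\quad G_{j,t}\text{ occurs for every }t\ge1.\tag{2}
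$$

**Reports.** Births cease at a stopping time $\sigma$. At time $t$, e-BH finds the largest $k\ge1$ for which at least $k$ slots have wealth at least $K/(\alpha k)$. It reports the set $\widehat{\mathcal D}(t)$ of all slots meeting that threshold, or the empty set if there is no such $k$. Therefore

$$
j\in\widehat{\mathcal D}(t)\quad\Longrightarrow\quad E_j(t)\ge \frac{K}{\alpha|\widehat{\mathcal D}(t)|}.\tag{3}
$$

Write $\widehat{\mathcal U}(t)=\bigcup_{\sigma<s\le t}\widehat{\mathcal D}(s)$. The false discovery proportion of a set $S$ is $\mathrm{FDP}(S)=\sum_{j\in S}N_j/(|S|\vee1)$.

## 4 THEORY

Part (a) below is Theorem 2 of Anonymous (2026). Part (b) combines its Corollary 4 and Theorem 5.

**Theorem 1 (The GraphBet guarantees).**

*(a) For a born slot $j$, the process $\{N_jE_j(t):t\ge B_j\}$ is a nonnegative supermartingale with initial value $N_j$. Every almost surely finite stopping time $\tau\ge B_j$ satisfies*

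$$
\mathbb E[N_jE_j(\tau)]\le\mathbb P(N_j=1).\tag{4}
$$

*When $N_j=1$ almost surely, $E_j$ is an e-process for $(\mathcal F_t)$.*

*(b) Every almost surely finite stopping time $\tau>\sigma$ satisfies*

$$
\mathbb E\big[\mathrm{FDP}(\widehat{\mathcal D}(\tau))\big]\le\alpha
\qquad\text{and}\qquad
\mathbb E\big[\mathrm{FDP}(\widehat{\mathcal U}(\tau))\big]\le\alpha .
$$

Both parts rest on the following lemma, in which $O_t$ is the event that the account is open for step $t$.

**Lemma 2 (Payout at closing).** *Fix $j$. Let $\Omega=O_0\supseteq O_1\supseteq\cdots$ be events such that, for $t\ge1$, $O_t\in\mathcal H_t$ and $O_t\subseteq G_{j,t}$ almost surely. Then the payout*

$$
X=\sum_{t\ge0}E_j(t)\,\mathbf 1_{O_t\setminus O_{t+1}}
$$

*has expectation at most one.*

For part (a), close a nonnull account at birth and a null account at $\tau$ (Appendix A). For part (b), use the bookkeeper's rule, which gives more (Appendix B).

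**Theorem 3 (FDR for a growing list).** *Let $\varnothing=U_0\subseteq U_1\subseteq\cdots$ be sets of slots, with $U_t$ being $\mathcal F_t$-measurable, such that*

$$
j\in U_t\setminus U_{t-1}\quad\Longrightarrow\quad E_j(t)\ge\frac{K}{\alpha|U_t|}.\tag{5}
$$

*Let $\mathcal N$ be the set of slots $j$ that join the list at a time $t$ for which $G_{j,1},\dots,G_{j,t}$ all occur. Then*

$$
\mathbb E\left[\sup_{n\ge0}\frac{|U_n\cap\mathcal N|}{|U_n|\vee1}\right]\le\alpha .
$$

By (2), every listed slot with $N_j=1$ belongs to $\mathcal N$. The converse can fail. Suppose a coin tossed after birth, but before the first bet, switches enrichment on if it lands heads. Then $N_j=0$ for both outcomes, whereas Theorem 3 counts a discovery after tails as false.

## 5 DISCUSSION

Table 1 compares the two proofs of Theorem 1(b).

Table 1: Ingredients of the FDR proofs.

| Ingredient | Anonymous (2026), Appendices B.3 and C | This note |
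|---|---|---|
| Supermartingales started at random times | One from $B_j$, one from $\sigma$ | None |
| Expectation bounds | Optional sampling in a shifted filtration, repeated on $\{B_j\le\sigma\}$, then from $\sigma$ to first entry | One telescoping sum from time zero |
| Measurability of labels at birth | Required | Unused |
| Born and padded slots | Separate cases | Treated alike |
| Snapshot and union | Two FDP bounds | One |
| Reliance on part (a) | Yes | No |

With a fixed null set, one could instead apply optional stopping at each first selection and then quote Fischer et al. (2024, Proposition 2.1). With random labels, that route must first bound the expected stopped value of $N_jE_j$, which is the work done by the birth and padding arguments. The present proof avoids this work. Although $N_j$ is undetermined before birth, the event that the null has held through step $t$ is always determined before outcome $t$.

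Condition (5) uses a slot's current wealth. It therefore does not cover e-BH on running maxima, for which Tavyrikov et al. (2026) give a counterexample. GraphBet's power bounds are separate results and are not revisited.

## 6 CONCLUSION

An account that is closed before its null inequality fails pays at most one in expectation. One closing rule turns this fact into validity after adaptive birth. Another gives FDR control for stopped and accumulated reports together.

## Reproducibility statement

Appendices A and B contain the whole proof and invoke no result from the works cited. Appendix C is optional and recovers two sharper bounds found inside the original proofs.

## A Proofs for a single slot

### A.1 Proof of Lemma 2

*Proof.* Given $\mathcal H_t$, an active factor in (1) has mean $1+\eta_{j,t}(p_{j,t}/p_{0,j,t}-1)$. Hence

$$
\mathbb E[E_j(t)\mid\mathcal H_t]\le E_j(t-1)\quad\text{on }G_{j,t}.\tag{A.1}
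$$

Put $a_t=\mathbb E[E_j(t)\mathbf 1_{O_t}]\ge0$, so that $a_0=1$. Integrating (A.1) at time $t+1$ over $O_{t+1}$ gives $a_{t+1}\le\mathbb E[E_j(t)\mathbf 1_{O_{t+1}}]$. Therefore

$$
\mathbb E\big[E_j(t)\mathbf 1_{O_t\setminus O_{t+1}}\big]\le a_t-a_{t+1}.
$$

Summing over $t\ge0$ gives $\mathbb EX\le1$. □

### A.2 Proof of Theorem 1(a)

*Proof.* Drop the index $j$. The event $\{B<t,\,N=1\}$ belongs to $\mathcal F_{t-1}$ and is contained in $G_t$ by (2). Multiplying (A.1) by its indicator and conditioning on $\mathcal F_{t-1}$ gives

$$
\mathbb E[NE(t)\mid\mathcal F_{t-1}]\le NE(t-1)\quad\text{on }\{B<t\}.
$$

Since $E(B)=1$, this is the supermartingale claim.

For (4), apply Lemma 2 with

$$
O_t=\{t\le B\}\cup\{B<t\le\tau,\ N=1\}.
$$

These events decrease, and for $t\ge1$ they belong to $\mathcal F_{t-1}$ and are contained in $G_t$. The payout is $NE(\tau)+1-N$, so $\mathbb E[NE(\tau)]\le\mathbb EN$.

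If $N=1$ almost surely, then $O_t=\{t\le\tau\}$ gives $\mathbb E[E(\tau)]\le1$ for every almost surely finite stopping time $\tau$. This is the e-process property. □

## B Proofs for the reported sets

### B.1 Proof of Theorem 3

*Proof.* For each $j$, let $X_j$ be the payout in Lemma 2 for

$$
O_{j,t}=G_{j,1}\cap\dots\cap G_{j,t}\cap\{j\notin U_{t-1}\}\in\mathcal H_t,\qquad t\ge1.
$$

If $j\in U_n\cap\mathcal N$ joined at time $t\le n$, then $O_{j,t}$ occurs and $O_{j,t+1}$ does not. By (5), $X_j=E_j(t)\ge K/(\alpha|U_t|)\ge K/(\alpha|U_n|)$. Thus, for every $n$,

$$
\frac{|U_n\cap\mathcal N|}{|U_n|\vee1}\le\frac{\alpha}{K}\sum_{j=1}^KX_j .\tag{B.1}
$$

The right side does not depend on $n$ and has expectation at most $\alpha$. □

### B.2 Proof of Theorem 1(b)

*Proof.* For the union, take $U_t=\widehat{\mathcal U}(t)$. For the snapshot, take $U_t=\varnothing$ when $t<\tau$ and $U_t=\widehat{\mathcal D}(\tau)$ when $t\ge\tau$. Both lists are adapted, start empty, and never shrink. In both, a slot joining at time $t$ lies in $\widehat{\mathcal D}(t)\subseteq U_t$, so (3) gives (5). By (2), $\mathrm{FDP}(U_\tau)$ is at most the supremum in Theorem 3. □

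## C Two refinements

**Slots that may remain unborn.** In Appendix A.2, suppose only that $\tau\ge B$ is finite on $\{B<\infty\}$. Every $O_t$ contains $\{B=\infty\}$, where wealth stays at one, so $a_t\ge\mathbb P(B=\infty)$. The telescoping sum is then at most $\mathbb P(B<\infty)$. The payout is $NE(\tau)+1-N$ on $\{B<\infty\}$ and zero elsewhere. Hence

$$
\mathbb E\big[NE(\tau)\mathbf 1\{B<\infty\}\big]\le\mathbb P(N=1,\ B<\infty).
$$

**The null-fraction factor.** For either list in Appendix B.2, remove the $\mathcal F_{t-1}$-event $\{B_j<t,\,N_j=0\}$ from $O_{j,t}$. A nonnull slot is born by time $\sigma$, before any report, so its account now closes at birth with wealth one. The new payout is $N_jX_j+1-N_j$, and Lemma 2 gives $\mathbb E[N_jX_j]\le\mathbb EN_j$. Counting only slots with $N_j=1$ on both sides of (B.1) improves both bounds in Theorem 1(b) to

$$
\frac{\alpha}{K}\sum_{j=1}^K\mathbb P(N_j=1).
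$$
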